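# MATS in Every Dimension: Bootstrap Inference for Heteroscedastic MANOVA under Marginal Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedrich and Pauly proved that three bootstrap schemes consistently estimate the null distribution of their scale-invariant MANOVA statistic (MATS) when the number of endpoints is fixed. We remove this restriction without changing the statistic or the bootstrap. At nominal levels up to 0.317, the parametric bootstrap test keeps its level asymptotically, uniformly over the dimension and the dependence between endpoints. For the usual MANOVA hypotheses this needs only marginal conditions: uniformly integrable fourth powers and, in exponentially large dimension, mild anti-concentration. We determine the limiting rejection probability and show that the bootstrap is consistent if and only if the effective dimension is of smaller order than the sample size. Among all tests with the same level guarantee, the MATS has the optimal detection rate for every covariance structure. The nonparametric bootstrap shares these properties, while the wild bootstrap can have type-I error tending to one.

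## 1. Motivation and Introduction

Studies in genomics or medical imaging often record far more endpoints than subjects. The endpoints have different units, the groups have different covariance matrices, and all empirical covariance matrices are singular. An analyst can inspect the distribution of each endpoint, but can hardly check assumptions on their joint distribution.

Friedrich and Pauly [9], building on [10, 13], introduced the MATS for heteroscedastic factorial designs with possibly singular covariance matrices. Their main result (Theorems 3.1–3.3) is the consistency of a parametric, a wild and a nonparametric bootstrap under finite second moments, for fixed dimension $d$ and total sample size $N\to\infty$. They recommend the parametric bootstrap and leave the high-dimensional case open.

Related high-dimensional results restrict either the dimension or the joint distribution. The scale-invariant tests in [7, 13, 18] are derived in factor-type models. Wang and Xu [15] allow arbitrary covariance matrices for an unstudentized two-sample statistic, but assume a moment inequality for all positive semidefinite quadratic forms. For the Euclidean norm of a mean, Gaussian approximations under marginal fourth moments are given in [6, 16], and bootstrap bounds in [6]. With identity covariance these require at least $d=o(N)$. Ferger [8] allows any $d$, but the data must be truncations of one square-integrable element of $\ell^2$. Shu and Zhu [12] bootstrap a coordinatewise studentized sum of squares with $o(N)$ terms.

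Our aim is to describe the MATS bootstrap in every dimension. The plug-in estimator of the trace of a squared covariance matrix is known to be biased upwards [2], and Wang and Xu [15] explain heuristically why this makes the empirical bootstrap inconsistent. We show that, for the MATS, the bias adds an independent normal variable to the bootstrap distribution. Under marginal fourth moment conditions this variable absorbs all effects of non-normality and of studentization, so the test keeps its level. It also costs power, but no test with the same guarantee has a better detection rate. A second theorem gives consistency of all three schemes in growing dimension and contains the three bootstrap theorems of [9].

Section 2 introduces the model and approximates the null distribution. Section 3 treats the bootstrap, Section 4 tests and confidence regions, and Section 5 the limits of the results. All proofs are in Section 6.

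## 2. Statistical Model, Hypotheses and Test Statistics

We write $|\cdot|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The variables $g,g_1,g_2,\dots$ are independent and standard normal. For a positive semidefinite matrix $A$ with eigenvalues $\lambda_j$, put
$$G(A)=\sum_j\lambda_j(g_j^2-1).$$
The symbol $\simeq$ means that the bounded Lipschitz distance between two laws tends to zero. For laws conditional on the data, this convergence is in probability.

We observe independent vectors
$$X_{ik}=\mu_i+\epsilon_{ik}\in\mathbb R^d,\qquad i=1,\dots,a,\quad k=1,\dots,n_i.$$
Within group $i$ the errors are identically distributed, with mean zero, covariance matrix $V_i\ge0$ and variances $\sigma_{is}^2\in(0,\infty)$, $s=1,\dots,d$. The number $a$ is fixed, and $n_i\ge\kappa N$ for some $\kappa>0$, where $N=\sum_in_i$.

The hypothesis is $H_0:T\mu=0$, where $\mu=(\mu_1^\top,\dots,\mu_a^\top)^\top$ and $T$ is an orthogonal projection. We call it a *MANOVA hypothesis* if $T=T_0\otimes I_d$. This covers all main effects and interactions of between-subject factors. **The dimension $d$, the matrix $T$, the means and the error distributions may all depend on $N$.**

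Let $\bar X$ be the stacked vector of group means, and let $\hat V_i$ and $\hat\sigma^2_{is}$ be the unbiased empirical covariance matrices and variances. Put $\hat D=\operatorname{diag}(N\hat\sigma_{is}^2/n_i)$ and $\hat\Sigma=\bigoplus_iN\hat V_i/n_i$. The MATS and its estimated centre are
$$Q_N=N\bar X^\top T(T\hat DT)^+T\bar X,\qquad \hat\tau=\operatorname{tr}\{T(T\hat DT)^+T\hat\Sigma\}.$$

Let $\xi_{ik}=(\epsilon_{iks}/\sigma_{is})_{s\le d}$, $R_i=\operatorname{Cov}(\xi_{i1})$, $R=\bigoplus_iR_i$ and $D=\operatorname{diag}(N\sigma_{is}^2/n_i)$. With $e_i$ the $i$th unit vector of $\mathbb R^a$, define
$$P=D^{1/2}T(TDT)^+TD^{1/2},\qquad \zeta_{ik}=P(e_i\otimes\xi_{ik}),\qquad\Omega=PRP=\sum_i\operatorname{Cov}(\zeta_{i1}).$$
The matrix $P$ is the orthogonal projection onto the range of $D^{1/2}T$. We index the $ad$ coordinates by $j=(i,s)$ and write $\omega_j=\Omega_{jj}$. We assume $\Omega\neq0$, since otherwise the null and bootstrap statistics vanish. Finally, set
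$$\tau=\operatorname{tr}\Omega,\qquad v=\|\Omega\|_F,\qquad r=\tau^2/v^2,\qquad \theta=v+\tau/\sqrt N.$$
The *effective dimension* $r$ lies between $1$ and $\operatorname{rank}T$. We use the following conditions, where $2\le q\le4$.

* **(A$_q$)** The variables $|\xi_{i1s}|^q$ and $|\zeta_{i1j}/\sqrt{\omega_j}|^q$ are uniformly integrable over all $N,i,s$ and all $j$ with $\omega_j>0$.
* **(B)** Either $\log d=o(N)$, or there are $C,\gamma>0$ with $\sup_x\Pr(|\xi_{i1s}-x|\le t)\le Ct^\gamma$ for all $N,i,s$ and $t>0$.

Normal errors satisfy both conditions for all $d$, $T$ and $V_i$.

For a MANOVA hypothesis, $P$ has one $a\times a$ block for each endpoint, and the corresponding diagonal block of $R$ is $I_a$. Hence $\omega_j=P_{jj}$ and $|\zeta_{i1j}|\le\sqrt{\omega_j}\,|\xi_{i1s}|$ for $j=(i',s)$. Both conditions then involve only the univariate marginal distributions. Moreover, $\hat\tau=\tau=\operatorname{rank}T$ whenever $\hat D>0$.

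**Theorem 2.1.** *Under (A$_4$), (B) and $H_0$,*
$$(Q_N-\hat\tau)/\theta\simeq G(\Omega)/\theta.$$

The scale $\theta$ matters. If $r/N\to\infty$, the theorem says only that $Q_N-\hat\tau=o_P(\tau/\sqrt N)$. This will suffice to control the level.

## 3. Bootstrap Procedures

The schemes of [9] recompute the MATS, including $\hat D$, from the following samples.

* The *parametric* statistic $Q_N^*$ uses independent $\mathcal N(0,\hat V_i)$ vectors.
* The *wild* statistic $Q_N^\star$ uses $W_{ik}(X_{ik}-\bar X_i)$. The weights are i.i.d. and independent of the data. Their law is fixed, with mean 0, variance 1 and finite fourth moment.
* The *nonparametric* statistic $Q_N^\dagger$ uses draws with replacement from the residuals $X_{ik}-\bar X_i$ within each group.

We call a scheme with statistic $Q_N^\circ$ *consistent* if, whatever the true mean,
$$\sup_x|\Pr(Q_N^\circ\le x\mid X)-\Pr\nolimits_{H_0}(Q_N\le x)|\to0\quad\text{in probability}.$$

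### 3.1. The Parametric and Nonparametric Bootstrap in Every Dimension

Define $b^2=b_1^2+b_2^2$ by
$$b_1^2=\sum_i\frac2{n_i}\mathrm E|\zeta_{i1}|^4,\qquad b_2^2=\sum_i\frac2{n_i}\sum_{s,t}\omega_{is}\omega_{it}R_{i,st}^2.$$
Under (A$_4$), the Cauchy–Schwarz and Minkowski inequalities give
$$2\tau^2/N\le b^2\le C\tau^2/N.\tag{3.1}$$

**Theorem 3.1.** *Assume (A$_4$) and (B). For any $\mu$, conditionally on the data,*
$$(Q_N^*-\hat\tau)/\theta\simeq\{G(\Omega)+bg\}/\theta.\tag{3.2}$$
*The parametric bootstrap is consistent if and only if $r=o(N)$. For MANOVA hypotheses, both statements also hold for the nonparametric bootstrap.*

### 3.2. Fewer Moments and the Wild Bootstrap

We say that $T$ has *bounded blocks* if, after a permutation of the coordinates, it is block diagonal with blocks of bounded size. This holds for every MANOVA hypothesis, and for every $T$ if $d$ is fixed.

**Theorem 3.2.** *Assume (A$_q$) and $\log d=o(N)$. All three schemes are consistent in each of the following cases:*

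1. *$q=4$ and $r=o(N)$;*
2. *$2\le q<4$, $r=O(N^{2-4/q})$, and $T$ has bounded blocks.*

If $d$ and the error distributions are fixed, then $r$ is bounded. Condition (A$_2$) also holds, because a linear form in $\xi_{i1}$ with variance at most one is bounded by $|(R_i^+)^{1/2}\xi_{i1}|$. Thus Theorem 3.2 contains Theorems 3.1–3.3 of [9].

## 4. Statistical Applications

Let $c^*$ be the conditional $(1-\alpha)$-quantile of $Q_N^*$. For MANOVA hypotheses, Theorem 4.1, Corollary 4.2 and Theorem 4.3 also hold with the quantile of $Q_N^\dagger$.

### 4.1. Statistical Tests

Put $\alpha_0=\Pr(g^2>1)=0.3173\ldots$

**Theorem 4.1.** *Assume (A$_4$), (B) and $H_0$, and fix $\alpha\in(0,\alpha_0]$. Let $c_N$ be the $(1-\alpha)$-quantile of $G(\Omega)+bg$. Then*
$$\Pr(Q_N>c^*)=\Pr\{G(\Omega)>c_N\}+o(1)\le\alpha+o(1).$$
*The rejection probability tends to $\alpha$ if and only if $r=o(N)$.*

As an example, take two groups of equal size with independent standard normal endpoints, and let $d/N\to\lambda\in(0,\infty)$. The type-I error then tends to $1-\Phi(z_{1-\alpha}\sqrt{1+\lambda})$, where $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

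Theorem 4.1 applies to arbitrary sequences of models, and therefore gives a uniform statement.

**Corollary 4.2.** *Fix $\varepsilon>0$ and a sufficiently large $C_0$. Let $\mathcal P_N$ consist of all null models for MANOVA hypotheses, of any dimension and with any dependence between endpoints, in which each $\xi_{i1s}$ has a density bounded by $C_0$ and $\mathrm E|\xi_{i1s}|^{4+\varepsilon}\le C_0$. For $\alpha\in(0,\alpha_0]$,*
$$\lim_{N\to\infty}\ \sup_{\mathcal P_N}\Pr(Q_N>c^*)=\alpha.$$

We measure the distance from the hypothesis by $\delta(\mu)=N\mu^\top T(TDT)^+T\mu$.

**Theorem 4.3.**

*(a) Assume (A$_4$) and (B). For each $\beta<1$ there is $C_\beta$ such that $\delta(\mu)\ge C_\beta\theta$ implies $\liminf\Pr(Q_N>c^*)\ge\beta$.*

*(b) Fix sequences of sample sizes, dimensions and MANOVA hypotheses. Let $\psi_N$ be any tests with $\limsup\mathrm E\psi_N\le\alpha$ along all null models satisfying (A$_4$) and (B). For normal errors with arbitrary covariance matrices and any $\delta_N=o(\theta)$, there are means with $\delta(\mu)\ge\delta_N$ and $\limsup\mathrm E_\mu\psi_N\le\alpha$.*

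Thus $\theta$ is the optimal detection rate under the guarantee of Theorem 4.1. In particular, if $r/N\to\infty$, a test attaining the faster rate $v$ for normal data cannot have this guarantee.

The next result shows that Theorem 4.1 fails with merely bounded fourth moments, without (B), or with the wild bootstrap.

**Proposition 4.4.** *Consider the two-sample problem.*

*(a) For each $\beta<1$ there are null models with (B) and $\sup_{N,i,s}\mathrm E\xi_{i1s}^4<\infty$ for which $\liminf\Pr(Q_N>c^*)\ge\beta$.*

*(b) There are null models with independent, uniformly bounded $\xi_{i1s}$ for which $\Pr(Q_N>c^*)\to1$.*

*(c) For every admissible law of the weights there are null models with (A$_4$) and (B) in which the wild bootstrap test rejects with probability tending to one.*

### 4.2. Confidence Regions and Confidence Intervals for Contrasts

The quantile $c^*$ depends only on the residuals. Under (A$_4$) and (B), and for $\alpha\le\alpha_0$, the region
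$$\{T\mu:\ N(\bar X-\mu)^\top T(T\hat DT)^+T(\bar X-\mu)\le c^*\}$$
therefore has asymptotic coverage at least $1-\alpha$. Its coverage tends to $1-\alpha$ exactly when $r=o(N)$. By the Cauchy–Schwarz inequality, the intervals $h^\top\bar X\pm(c^*h^\top\hat Dh/N)^{1/2}$ have simultaneous asymptotic coverage at least $1-\alpha$ over all $h$ in the range of $T$.

## 5. Conclusions and Discussion

The test recommended in [9] needs no modification to keep its level in high dimensions. It is asymptotically exact when $r=o(N)$ and conservative otherwise. For MANOVA hypotheses, its detection rate is the best available under our marginal assumptions.

We have kept the number of groups fixed and give no rates of convergence. Beyond $r=o(N)$, the nonparametric bootstrap is treated only for MANOVA hypotheses. We do not claim that the bound $\alpha_0$ on the nominal level is optimal.

## 6. Proofs

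### 6.1. Conventions

The constants $c,C>0$ do not depend on $N$ or $j$. We use the inequalities of Marcinkiewicz–Zygmund (MZ), von Bahr–Esseen and Rosenthal, and Esseen's bound on concentration functions; see [11]. Lemmas are applied conditionally on the data by passing to almost surely convergent subsequences. Except in Section 6.6 we may take $\mu=0$.

Number all observations by $k=1,\dots,N$, and let $i$ denote the group of $k$. Put $y_k=(n_i\theta)^{-1/2}\zeta_k$. Divide all versions of $Q_N$, as well as $\Omega,\omega_j,\tau,\hat\tau,v,b_1,b_2,b$ and $\delta$, by $\theta$, and keep the symbols. Then
$$\sum_k\operatorname{Cov}(y_k)=\Omega,\qquad v\le1,\qquad\tau\le\sqrt N.$$
Define $Y=\sum_ky_k$ and
$$K=\sum_ky_ky_k^\top,\quad K_0=\sum_k(y_k-\bar y_i)(y_k-\bar y_i)^\top,\quad \hat K=\sum_k\frac{n_i}{n_i-1}(y_k-\bar y_i)(y_k-\bar y_i)^\top.$$
The differences of these matrices have expected trace norm $O(\tau/N)=o(1)$.

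Let $S=\hat DD^{-1}$ and $\Delta=S-I$, with diagonal entries $S_j$ and $\Delta_j$. If $S>0$, let $M=(PSP)^+$ and $\Gamma=\Delta^2S^{-1}$. The formula
$$x^\top T(T\hat DT)^+Tx=\max_{z\in\operatorname{range}T}(2z^\top x-z^\top\hat Dz)$$
shows that $Q_N=Y^\top MY$ and $\hat\tau=\operatorname{tr}(M\hat K)$. The matrix $S^{1/2}MS^{1/2}$ is an orthogonal projection, so $M\le S^{-1}$. For $x,z$ in the range of $P$ we have $Mx=x-M\Delta x$, and hence
$$x^\top Mz=x^\top z-x^\top\Delta z+x^\top\Delta M\Delta z,\qquad 0\le\Delta M\Delta\le\Gamma.\tag{6.1}$$

The same formulas hold for a bootstrap sample standardized by the $\sigma_{is}$. Its vector $Y$ equals $\sum_kw_ky_k$, with weights independent of the data. We also introduce weights $u_k$ for the variances:

| Sample | $w_k$ | $u_k$ |
|---|---|---|
| original | $1$ | $1$ |
| wild | $W_k-\bar W_i$ | $W_k^2$ |
| nonparametric | $u_k-1$ | number of draws of $k$ |
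| parametric | standard normal (dependent) | $1$ |

For the last row, generate each bootstrap observation as $(n_i-1)^{-1/2}\sum_lg_l(X_{il}-\bar X_i)$, with new normal variables for each observation.

Let $\mathcal F$ be the event that $\sum_k(w_k^4+u_k^2)\le CN$ and that, in each group, $|\bar u_i-1|\le CN^{-1/2}$ and at least $cN$ indices have $u_k\ge1/4$. For the wild bootstrap we also require $|\bar W_i|\le CN^{-1/2}$. Suitable constants make $\liminf\Pr(\mathcal F)$ arbitrarily close to one. We may therefore work on $\mathcal F$ when bounding remainders, and we write $\|Z\|_m=(\mathrm E|Z|^m1_{\mathcal F})^{1/m}$. Under (A$_4$), MZ gives for all four samples
$$\|Y_j^2\|_2\le C\omega_j.\tag{6.2}$$

Finally, put $p=q/2$, $\rho=N^{1/p-1}$ and $\chi_k=n_i|y_k|^2/\tau$. The variable $\chi_k$ is a convex combination of the squared standardized coordinates of $\zeta_k$. Hence the $\chi_k^p$ are uniformly integrable under (A$_q$).

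### 6.2. Auxiliary Results

**Lemma 6.1.** *Assume (A$_q$). For the original, wild and nonparametric samples, the following hold uniformly in $j$.*

*(a) $\|\Delta_j\|_p=o(\rho)$ if $q<4$, and $\|\Delta_j\|_2=O(N^{-1/2})$ if $q=4$.*

*(b) $\Pr(\{S_j<c\}\cap\mathcal F)\le Ce^{-cN}$.*

*(c) Under (A$_4$) and (B) there are events $\mathcal E\subset\{S>0\}$ with $\Pr(\mathcal F\setminus\mathcal E)\to0$ and $\|\Gamma_j1_{\mathcal E}\|_2=o(N^{-1/2})$.*

*Parts (a) and (b) also hold for the parametric sample.*

*Proof.* Fix $j=(i,s)$ and condition on weights in $\mathcal F$. Write $n=n_i$, and write $\xi_k$ for the $s$th standardized error of observation $k$ in group $i$.

(a) Put $A(w)=n^{-1}\sum_kw_k\xi_k$. The difference $(n-1)S_j/n-n^{-1}\sum_ku_k\xi_k^2$ equals $-A(u)^2$ for the original and nonparametric samples. For the wild sample it equals $-2A(1)A(u)+\bar u_iA(1)^2-A(w)^2$. By MZ, each $A(\cdot)$ has $L^q$ norm $O(N^{-1/2})$. Therefore
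$$\Big\|S_j-n^{-1}\sum_ku_k\xi_k^2\Big\|_p\le C/N.\tag{6.3}$$
Let $\ell=\log N$, and let $h_{kj}$ be the centred version of $n^{-1}\xi_k^21\{\xi_k^2\le\ell\}$. Set $h_{kj}=0$ for $k$ outside group $i$. Define $\Delta_j'=\bar u_i-1+\sum_ku_kh_{kj}$ and $\Delta_j''=\Delta_j-\Delta_j'$. MZ, the von Bahr–Esseen inequality and uniform integrability give
$$\|\Delta_j'\|_4\le C\ell N^{-1/2},\qquad\|\Delta_j''\|_p=o(\rho).\tag{6.4}$$
This proves (a) for $q<4$. For $q=4$, use (6.3) and compute the variance.

(b) Choose at least $cN$ disjoint triples of indices with $u_k\ge1/4$. Put $t_k=W_k$ for the wild sample and $t_k=1$ otherwise. Summing over the chosen indices,
$$(n-1)S_j\ge\min_{x,x'\in\mathbb R}\sum_k(t_k\xi_k-xt_k-x')^2.$$
For each triple, take a unit vector $(o_k)\in\mathbb R^3$ orthogonal to $(t_k)$ and $(1,1,1)$. The triple contributes at least $Z^2$, where $Z=\sum_ko_kt_k\xi_k$.

These variables $Z$ are independent, with $\mathrm EZ^2\ge1/4$. The ratio $Z^2/\mathrm EZ^2$ has mean one and is at most the sum of three $\xi_k^2$, so it is uniformly integrable. Hence $\Pr(Z^2\ge1/8)\ge c$, and Hoeffding's inequality proves (b).

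(c) On $\{S_j\ge c\}$,
$$\Gamma_j\le C\min(\Delta_j^2,|\Delta_j|)\le C(\Delta_j'^2+|\Delta_j''|).$$
By (6.4) the right side has $L^2$ norm $o(N^{-1/2})$. If $\log d=o(N)$, take $\mathcal E=\{\min_jS_j\ge c\}$.

Otherwise take $\mathcal E=\{S>0\}$. Each $Z$ above has a coefficient of modulus at least $1/4$, so $\Pr(|Z|\le t)\le Ct^\gamma$. A fixed number $m>8/\gamma$ of triples gives $\Pr\{(n-1)S_j\le t^2\}\le Ct^{\gamma m}$. Thus $S_j>0$ almost surely and $\mathrm ES_j^{-4}\le CN^4$. On $\{S_j<c\}$, with $c\le1$, we have $\Gamma_j\le1/S_j$. By (b) and Cauchy–Schwarz, the contribution of this event is exponentially small.

For the parametric sample, $S_j$ is distributed as the original $S_j$ times an independent $\chi^2_{n-1}/(n-1)$ variable. This transfers (a) and (b). ∎

In part (c) of the next lemma, the device of moving weight between chi-square terms and locating a mode is taken from [4, 5, 14]. We include the argument for completeness.

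**Lemma 6.2.** *Let $A,A'$ be positive semidefinite.*

*(a) If $A\ne0$, then $\sup_x\Pr\{x\le G(A)\le x+\varepsilon\|A\|_F\}\le C\sqrt\varepsilon$.*

*(b) Suppose that $\|A\|_F$ and $\|A'\|_F$ are bounded, $\|A'-A\|_{op}\to0$ and $2\|A'\|_F^2-2\|A\|_F^2-\beta_N^2\to0$. Then $G(A')\simeq G(A)+\beta_Ng$.*

*(c) If $A\neq0$, then $\Pr\{G(A)>0\}\ge\alpha_0$. For $x\ge0$, the probability $\Pr\{G(A)+\beta g>x\}$ is nondecreasing in $\beta\ge0$.*

*Proof.* (a) The characteristic function has modulus at most $(1+4t^2\|A\|_F^2)^{-1/4}$. Apply Esseen's bound.

(b) The logarithm of the characteristic function is $-t^2\|A\|_F^2+\sum_j\phi_t(\lambda_j)$, where $|\phi_t'(\lambda)|\le4|t|^3\lambda^2$. By Weyl's inequality, the last sums for $A$ and $A'$ differ by at most $4|t|^3\|A'-A\|_{op}(\|A\|_F^2+\|A'\|_F^2)\to0$. Both sequences of laws are tight, so the claim follows.

(c) Let $\beta>0$, omit zero eigenvalues, and let $\lambda_1$ be the largest one. Let $F$ and $f$ be the distribution function and the smooth density of $G(A)+\beta g$. This law is a convolution of normal and shifted gamma laws, hence self-decomposable. All self-decomposable laws are unimodal [17].

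Let $f_j$ be the density obtained by adding an independent $\lambda_j\chi_2^2$ variable. Fourier transformation gives
$$f=f_j+2\lambda_jf_j',\qquad xf(x)=-\beta^2f'(x)+\sum_j\lambda_j\{f_j(x)-f(x)\}.$$
At a mode $x_0$ we have $f_j(x_0)\le f(x_0)$, so $f_j'(x_0)\ge0$. The second identity and its derivative yield
$$x_0f(x_0)=-2\sum_j\lambda_j^2f_j'(x_0),\qquad f(x_0)\ge\sum_j\lambda_jf_j'(x_0).$$
Hence $-2\lambda_1\le x_0\le0$. It follows that $\partial_\beta F(x)=\beta f'(x)\le0$ for $x\ge0$, which proves monotonicity.

Next, $\partial_{\lambda_j}F=f-f_j$. For $j\ne1$, let $f_{1j}$ be the density after adding both $\lambda_1\chi_2^2$ and $\lambda_j\chi_2^2$. Then
$$(\partial_{\lambda_1}-\partial_{\lambda_j})F(0)=2(\lambda_1-\lambda_j)f_{1j}'(0).$$
The density $f_{1j}$ is of the type just studied, shifted by $2\lambda_1+2\lambda_j$. Its mode is therefore nonnegative, and $f_{1j}'(0)\ge0$. So moving all weight to $\lambda_1$ does not decrease $F(0)$. Letting $\beta\to0$ gives $\Pr\{G(A)\le0\}\le\Pr(g^2\le1)$. ∎

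The following lemma uses Lindeberg replacement, as in [15, 16].

**Lemma 6.3.** *Let $z_k$ be a triangular array of independent centred vectors with covariance matrices $\Psi_k$. Let $\Psi=\sum_k\Psi_k$ satisfy $\|\Psi\|_F=O(1)$.*

*(a) If $\sum_k\|\Psi_k\|_F^2\to0$ and $\sum_k\mathrm E|z_k|^21\{|z_k|>\varepsilon\}\to0$ for all $\varepsilon>0$, then $\sum_{k\ne l}z_k^\top z_l\simeq G(\Psi)$.*

*(b) If $\Lambda=\sum_k\mathrm E\min(|z_k|^2,|z_k|^4)\to0$, then the Frobenius norm and the trace of $\sum_kz_kz_k^\top-\Psi$ are $o_P(1)$, and $|\sum_kz_k|^2-\operatorname{tr}\Psi\simeq G(\Psi)$.*

*Proof.* (a) Let $\varepsilon\to0$ so slowly that the assumption still holds. Let $z_k'$ be the centred version of $z_k1\{|z_k|\le\varepsilon\}$. Its covariance matrix satisfies $\Psi_k'\le\Psi_k$, and $\sum_k\operatorname{tr}(\Psi_k-\Psi_k')\to0$. Truncation changes the statistic by $\sum_{k\ne l}(z_k-z_k')^\top(z_l+z_l')$. This has second moment at most $C\|\Psi\|_{op}\sum_k\mathrm E|z_k-z_k'|^2\to0$.

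Replace the $z_k'$ one at a time by independent $z_k''\sim\mathcal N(0,\Psi_k')$. Both $z=z_k'$ and $z=z_k''$ satisfy $\mathrm E(|z||Az|^2)\le C\varepsilon\,\mathrm E|Az|^2$ for every matrix $A$. At step $k$, the statistic depends on $z$ only through the term $2z^\top V$, where $V$ is the sum of the other vectors. Rosenthal's inequality, conditionally on $z$, gives
$$\mathrm E|z^\top V|^3\le C\,\mathrm E(|z|\,z^\top\Psi z)\le C\varepsilon\operatorname{tr}(\Psi\Psi_k).$$
For a test function with three bounded derivatives, the total replacement error is thus at most $C\varepsilon\|\Psi\|_F^2\to0$.

Finally, $\sum_k|z_k''|^2$ has variance at most $2\sum_k\|\Psi_k\|_F^2\to0$. The Gaussian statistic is therefore within $o_P(1)$ of a variable distributed as $G(\sum_k\Psi_k')$. Apply Lemma 6.2(b) with $\beta_N=0$.

(b) Split according to whether $|z_k|\le1$. The Frobenius norm and the absolute trace then have expectations at most $\Lambda^{1/2}+2\Lambda$. Also $\sum_k\|\Psi_k\|_F^2\le2\Lambda+2\Lambda^2$, and the second assumption of (a) follows from $\Lambda\to0$. ∎

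**Lemma 6.4.** *Under (A$_4$), the $y_k$ satisfy the assumptions of Lemma 6.3(a), and*
$$\max_k|y_k|=o_P(1),\qquad\|K-\Omega\|_{op}=o_P(1),\qquad 2\|K\|_F^2=2v^2+b_1^2+o_P(1).$$
*The last two statements also hold for $K_0$ and $\hat K$.*

*Proof.* We have $\sum_k\mathrm E|y_k|^4=b_1^2/2\le C$. Identical distributions within groups give $\sum_k\|\operatorname{Cov}y_k\|_F^2\le Cv^2/N$. Since $|y_k|^2=\tau\chi_k/n_i$ and $\tau\le\sqrt N$, uniform integrability gives a sequence $\varepsilon\to0$ with
$$\varepsilon^{-4}\sum_k\mathrm E|y_k|^41\{|y_k|>\varepsilon\}\to0.$$
This verifies the assumptions of Lemma 6.3(a). It also shows that, with probability tending to one, every $y_k$ equals $x_k=y_k1\{|y_k|\le\varepsilon\}$. The matrix $\Omega-\sum_k\mathrm Ex_kx_k^\top$ is positive semidefinite with trace $o(1)$.

Put $A_k=x_kx_k^\top-\mathrm Ex_kx_k^\top$. Then $\|A_k\|_{op}\le\varepsilon^2$ and $\mathrm EA_k^2\le\varepsilon^2\operatorname{Cov}y_k$. Using $\operatorname{tr}(A_kA_lA_kA_l)\le\operatorname{tr}(A_k^2A_l^2)$, we obtain
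$$\mathrm E\operatorname{tr}\Big\{\Big(\sum_kA_k\Big)^4\Big\}\le\varepsilon^4\sum_k\mathrm E|y_k|^4+3\varepsilon^4v^2\to0.$$
This proves the operator norm statement.

The variable $\|\sum_kx_kx_k^\top\|_F^2=\sum_k|x_k|^4+\sum_{k\ne l}(x_k^\top x_l)^2$ has mean $b_1^2/2+v^2+o(1)$. By the Hoeffding decomposition its variance is at most
$$C\Big\{\sum_k\mathrm E|x_k|^8+\sum_k\mathrm E(x_k^\top\Omega x_k)^2+\sum_{k\ne l}\mathrm E(x_k^\top x_l)^4\Big\}\le C\varepsilon^2.\qquad∎$$

### 6.3. Proof of Theorem 2.1

Write
$$U=YY^\top-\hat K=\sum_{k\ne l}c_{kl}y_ky_l^\top,$$
where $c_{kl}=n_i/(n_i-1)$ if $k$ and $l$ both belong to group $i$, and $c_{kl}=1$ otherwise. On $\mathcal E$ we have $Q_N-\hat\tau=\operatorname{tr}(MU)$. Let $\Delta'=\operatorname{diag}(\Delta'_j)$. By (6.1),
$$|Q_N-\hat\tau-\operatorname{tr}U+\operatorname{tr}(\Delta'U)|\le\sum_j(\Gamma_j+|\Delta_j''|)(Y_j^2+\hat K_{jj})=o_P(\tau/\sqrt N).\tag{6.5}$$
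The last step uses Cauchy–Schwarz, Lemma 6.1(c), (6.2), (6.4) and $\|\hat K_{jj}\|_2\le C\omega_j$.

Now $\Delta'=\sum_mH_m$, where $H_m=\operatorname{diag}(h_{mj})_j$ is a centred function of observation $m$ with $\|H_m\|_{op}\le C\ell/N$. Thus
$$\operatorname{tr}(\Delta'U)=\sum_m\sum_{k\ne l}c_{kl}\,y_k^\top H_my_l.$$
Terms with three distinct indices are centred in each of their three observations. Their sum therefore has second moment at most
$$C\sum_m\mathrm E\operatorname{tr}(\Omega H_m\Omega H_m)\le C\ell^2v^2/N.$$
The remaining terms add up to $2\sum_k(H_ky_k)^\top\sum_{l\ne k}c_{kl}y_l$. Conditioning the $k$th summand on observation $k$ bounds the expected modulus of this sum by $C(\ell/N)\sqrt v\sum_k\mathrm E|y_k|$. Since $\sum_k\mathrm E|y_k|\le\sqrt{N\tau}$,
$$\mathrm E|\operatorname{tr}(\Delta'U)|\le C\ell N^{-1/2}(v+\sqrt{\tau v})\le C\ell N^{-1/4}\to0.\tag{6.6}$$
Finally, $\operatorname{tr}U=\sum_{k\neq l}y_k^\top y_l+O_P(v/N)$. Lemmas 6.3(a) and 6.4 complete the proof. ∎

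### 6.4. Proofs of Theorem 3.1, Theorem 4.1 and Corollary 4.2

**The parametric bootstrap.** Given the data, on $\mathcal E$, the parametric sample is a normal null model. In this step we standardize it by the $\hat\sigma_{is}$ and mark the resulting quantities with a tilde. The projection of this model is $S^{1/2}MS^{1/2}$. Hence
$$\tilde Y\sim\mathcal N(0,\hat\Omega),\qquad\hat\Omega=S^{1/2}M\hat KMS^{1/2},\qquad\operatorname{tr}\hat\Omega=\hat\tau.$$
The matrix $\tilde S$ is conditionally independent of $\tilde Y$, and $(n_i-1)\tilde S_j\sim\chi^2_{n_i-1}$.

We first compare $\hat\Omega$ with $\hat K$. Put $\Xi=S^{1/2}M-P$. For $x$ in the range of $P$,
$$\Xi x=-S^{1/2}M\Delta x+(S^{1/2}-I)x.$$
Since $MSM=M$ and $(S^{1/2}-I)^2\le\Gamma$, we get $|\Xi x|^2\le4x^\top\Gamma x$. By (6.5), $\vartheta=\operatorname{tr}(\Xi\hat K\Xi^\top)=o_P(\tau/\sqrt N)$. Now
$$\hat\Omega-\hat K=\Xi\hat K+\hat K\Xi^\top+\Xi\hat K\Xi^\top.$$
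The Frobenius norm of this matrix is at most $2(\vartheta\|\hat K\|_{op})^{1/2}+\vartheta=o_P(1)$. Its trace norm is at most $2(\vartheta\operatorname{tr}\hat K)^{1/2}+\vartheta=o_P(\tau)$. Also $\mathrm E|\hat K_{jj}-\omega_j|\le C\omega_j/\sqrt N$. With $\hat\omega_j=\hat\Omega_{jj}$, these bounds and Lemmas 6.2(b) and 6.4 give
$$G(\hat\Omega)\simeq G(\Omega)+b_1g,\qquad\sum_j|\hat\omega_j-\omega_j|=o_P(\tau).\tag{6.7}$$

Next apply (6.1) to the bootstrap model. Since $\mathrm E\tilde\Gamma_j=2/(n_i-3)$, its last term has conditional mean at most $C\hat\tau/N=o_P(1)$. The conditional second moment of $\sum_j\tilde\Delta_j(\tilde Y_j^2-\hat\omega_j)$ is
$$2\sum_{j,j'}\mathrm E(\tilde\Delta_j\tilde\Delta_{j'}\mid X)\,\hat\Omega_{jj'}^2\le C\|\hat\Omega\|_F^2/N=o_P(1).$$
Consequently,
$$Q_N^*-\hat\tau=(|\tilde Y|^2-\hat\tau)-J+o_P(1),\qquad J=\sum_j\hat\omega_j\tilde\Delta_j,$$
and the two leading terms are conditionally independent.

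By the Wishart representation, $J$ is a sum of $N-a$ conditionally independent centred variables. Their third absolute moments add up to at most $C\hat\tau^3/N^2=o_P(1)$. With $\hat R_i$ the empirical correlation matrices,
$$\operatorname{Var}(J\mid X)=\sum_i\frac2{n_i-1}\sum_{s,t}\hat\omega_{is}\hat\omega_{it}\hat R_{i,st}^2=b_2^2+o_P(1).$$
Here we used (6.7) and $\max_{i,s,t}\mathrm E(|\hat R_{i,st}^2-R_{i,st}^2|1_{\mathcal E})\to0$. The latter follows from Chebyshev's inequality, because correlations are bounded. Lyapunov's theorem gives $J\simeq b_2g$. Together with (6.7), this proves (3.2).

**The nonparametric bootstrap.** Let $T=T_0\otimes I_d$. Then $\hat\tau$ and its bootstrap version both equal $\tau$ when all variances are positive. Moreover,
$$b_2^2=\sum_i\frac2{n_i}\Big\|\sum_{k\text{ in group }i}\operatorname{Cov}y_k\Big\|_F^2\le Cv^2/N\to0.$$
Let $\iota(k)$ be the index selected in draw $k$. Given the data, the pairs $(y_k^\dagger,H_k^\dagger)=(y_{\iota(k)}-\bar y_i,\ H_{\iota(k)}-\bar H_i)$ are independent and centred. The covariance matrices of the $y_k^\dagger$ add up to $K_0$. Put $U^\dagger=\sum_{k\ne l}c_{kl}y_k^\dagger y_l^{\dagger\top}$.

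The bootstrap version of $\hat K_{jj}$ is at most $2\sum_ku_ky_{kj}^2$, which has $L^2$ norm at most $C\omega_j$. Thus (6.5) holds for this sample as well. The bootstrap version of $\Delta'$ is $\sum_mH_m^\dagger+\Delta'$, where $\Delta'$ belongs to the original sample.

Apply the first inequality of (6.6) conditionally, with $K_0$ in place of $\Omega$. It gives $\operatorname{tr}(\sum_mH_m^\dagger U^\dagger)=o_P(1)$. The conditional second moment of $\operatorname{tr}(\Delta'U^\dagger)$ is at most
$$C\operatorname{tr}(\Delta'K_0\Delta'K_0)\le C\|K_0\|_{op}\sum_j\Delta_j'^2(K_0)_{jj}=O_P(\ell^2\tau/N)=o_P(1).$$
Hence $Q_N^\dagger-\tau=\sum_{k\ne l}y_k^{\dagger\top}y_l^\dagger+o_P(1)$.

We have $|y_k^\dagger|\le2\max_l|y_l|=o_P(1)$ and $\sum_k\|\operatorname{Cov}(y_k^\dagger\mid X)\|_F^2\le C\|K_0\|_F^2/N$. Lemma 6.3(a) therefore applies conditionally. With Lemmas 6.2(b) and 6.4 it gives $Q_N^\dagger-\tau\simeq G(K_0)\simeq G(\Omega)+b_1g$, which is (3.2).

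**The rejection probability.** Every subsequence has a further one along which $v\to v_\infty$, $b\to b_\infty$ and $G(\Omega)\to G_\infty$ in law. By (3.1), $v_\infty+b_\infty\ge1$. If $v_\infty>0$, the law of $G_\infty$ is continuous by Lemma 6.2(a). Otherwise $G_\infty=0$.

Weak limits of unimodal laws are unimodal. A continuous unimodal distribution function is strictly increasing wherever its values lie in $(0,1)$. So $G_\infty+b_\infty g$ has a unique $(1-\alpha)$-quantile $c_\infty$, which is positive if $v_\infty=0$. We have $c_N\to c_\infty$, and (3.2) gives $c^*-\hat\tau\to c_\infty$ in probability. By Theorem 2.1, both probabilities in Theorem 4.1 converge to
$$\alpha_\infty=\Pr(G_\infty>c_\infty).$$

If $b_\infty=0$, then $\alpha_\infty=\alpha$. If $v_\infty=0$, then $\alpha_\infty=0$.

Suppose both are positive. Lemma 6.2(c) passes to the limit, so there is $x\ge0$ with $\Pr(G_\infty>x)=\alpha$. The function $\beta\mapsto\Pr(G_\infty+\beta g>x)$ is nondecreasing, is real analytic on $(0,\infty)$, and tends to $1/2>\alpha$. It therefore exceeds $\alpha$ for every $\beta>0$. Hence $c_\infty>x$ and $\alpha_\infty<\alpha$.

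By (3.1), $b\to0$ is equivalent to $r=o(N)$. This proves Theorem 4.1. For Corollary 4.2, apply it to a sequence of nearly least favourable models in $\mathcal P_N$, and to a normal model with $d=1$.

**The consistency criterion.** Suppose $r=o(N)$. Then $v\to1$ and $b\to0$. By (6.1) and Lemma 6.1,
$$|\hat\tau-\tau|\le|\operatorname{tr}\hat K-\tau|+\sum_j(|\Delta_j|+\Gamma_j)\hat K_{jj}=O_P(\tau/\sqrt N)=o_P(1).$$
Consistency follows from Theorem 2.1, (3.2) and Lemma 6.2(a).

Conversely, assume consistency. By (3.2), the largest atom of the bootstrap law tends to zero in probability, and hence so does that of the null law. For each small $\varepsilon>0$, the bootstrap quantile lies between the null quantiles of orders $1-\alpha\pm\varepsilon$ with probability tending to one. The rejection probability thus tends to $\alpha$, and Theorem 4.1 gives $r=o(N)$. ∎

### 6.5. Proof of Theorem 3.2

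In both cases $r=o(N)$, so $v\to1$ and $\tau^2/N\to0$. In case 2 we also have $\tau\rho=O(1)$.

**The unstudentized statistics.** Let $\Lambda$ be the quantity of Lemma 6.3(b) for the $y_k$. For every $L>0$,
$$\Lambda\le CL^2\tau^2/N+C(\tau\rho)^p\max_k\mathrm E\chi_k^p1\{\chi_k>L\}.$$
Hence $\Lambda\to0$ and $|Y|^2-\tau\simeq G(\Omega)$. Moreover, $K_0-\Omega$ and $\hat K-\Omega$ have Frobenius norm and trace $o_P(1)$.

For the parametric sample, $Y$ is conditionally $\mathcal N(0,\hat K)$. For the other two schemes it is the sum of the conditionally independent centred vectors $W_k(y_k-\bar y_i)$ or $y_{\iota(k)}-\bar y_i$, with total covariance matrix $K_0$.

The function $\min(t^2,t^4)$ is comparable to the convex function $(\sqrt{1+t^2}-1)^2$. By Jensen's inequality and $\mathrm EW_k^4<\infty$, the conditional versions of $\Lambda$ therefore have expectation at most $C\Lambda$. Lemmas 6.3(b) and 6.2(b) give $|Y|^2-\tau\simeq G(\Omega)$ conditionally, for all three schemes.

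**Studentization.** By Lemma 6.2(a), it remains to show that $Y^\top MY-|Y|^2=o_P(1)$ for each of the four samples. By Lemma 6.1(b) we may assume $\min_jS_j\ge c$.

In case 1, (6.1) bounds the difference by $C\sum_j|\Delta_j|Y_j^2$. By (6.2) and Lemma 6.1(a), this has $L^1$ norm at most $C\tau/\sqrt N\to0$.

In case 2, each block of $M$ lies between the corresponding blocks of $P/\max S_j$ and $P/\min S_j$, with the extrema taken over that block. The difference is thus at most $C\sum_j\gamma_jY_j^2$. Here $\gamma_j$ is the maximum of $\min(1,|\Delta_{j'}|)$ over the block of $j$, so that $\|\gamma_j\|_p=o(\rho)$.

Condition on weights in $\mathcal F$. Truncate the summands $w_ky_{kj}/\sqrt{\omega_j}$ at modulus one and centre them. This gives $Y_j/\sqrt{\omega_j}=Z'+Z''$, where all moments of the truncated sum $Z'$ are bounded by Rosenthal's inequality.

If $p>1$, then $\|Z''\|_2^2\le CN^{1-p}=o(\rho)$, and $\|\gamma_jZ'^2\|_1=o(\rho)$ by Hölder's inequality. If $p=1$, then $\rho=1$, and $\|Z''\|_2\to0$ by uniform integrability and $\max_k|w_k|\le CN^{1/4}$. In that case also $\|\gamma_jZ'^2\|_1\le C\|\gamma_j\|_1^{1/2}\to0$. Since $\gamma_j\le1$, both cases give $\|\sum_j\gamma_jY_j^2\|_1=o(\tau\rho)=o(1)$. ∎

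### 6.6. Proofs of Theorem 4.3 and Proposition 4.4

**Theorem 4.3(a).** Put $m=(N/\theta)^{1/2}PD^{-1/2}\mu$. Then $|m|^2=\delta$ and $Q_N=(Y+m)^\top M(Y+m)$. We have
$$\mathrm E(m^\top Y)^2\le\delta v,\qquad\mathrm E|m^\top\Delta m|\le C\delta/\sqrt N,\qquad\mathrm E|m^\top\Delta Y|\le C\sqrt{\delta\tau/N}.$$
Lemma 6.1(c) gives $m^\top\Gamma m=o_P(\delta/\sqrt N)$ and $Y^\top\Gamma Y=o_P(\tau/\sqrt N)$. By (6.1), uniformly in $\mu$,
$$Q_N=Y^\top MY+\delta+O_P\big(\delta/\sqrt N+\sqrt{\delta(v+\tau/N)}\big).\tag{6.8}$$
Both $Y^\top MY-\hat\tau$ and $c^*-\hat\tau$ are $O_P(1)$ and do not depend on $\mu$. The claim follows.

We now return to the original units, in which (6.8) is unchanged.

**A contamination construction.** The idea goes back to Bahadur and Savage [1]. Take normal errors, a MANOVA hypothesis and $\varepsilon>0$. Choose $\mu$ such that, for every endpoint, the corresponding block of $\sqrt ND^{-1/2}\mu$ lies in the range of the block of $P$ and has squared length $\varepsilon/\sqrt N$. Then
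$$\delta(\mu)=\varepsilon d/\sqrt N,\qquad|\mu_{is}|/\sigma_{is}\le C\varepsilon^{1/2}N^{-3/4}.$$
For $\eta\in(0,1)$, let $Z_{ik}$ be independent Bernoulli$(\eta/N)$ variables, independent of the data, and put
$$X_{ik}'=X_{ik}-(N/\eta)Z_{ik}\mu_i.$$
These vectors have mean zero, so they form a null model. The two samples coincide with probability at least $1-\eta$. Each $X'_{iks}/\sigma_{is}$ is a standard normal variable plus an independent centred variable with fourth moment at most $C\varepsilon^2/\eta^3$.

For fixed $\varepsilon$ and $\eta$, this null model has bounded standardized fourth moments and bounded standardized marginal densities. If $\varepsilon\to0$ and $\eta=\sqrt\varepsilon$, it satisfies (A$_4$) and (B).

**Theorem 4.3(b).** We have $d\le\tau\le ad$. Choose $\varepsilon\to0$ with $\delta_N\le\varepsilon\max(v,d/\sqrt N)$. Along those $N$ with $v\le d/\sqrt N$, the construction with $\eta=\sqrt\varepsilon$ gives $\delta(\mu)\ge\delta_N$ and $\mathrm E_\mu\psi_N\le\alpha+o(1)$.

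For the other $N$ we use a standard mixture argument; compare [3]. Give $\sqrt ND^{-1/2}\mu$ the prior $\mathcal N(0,tRPR)$ with $t=\sqrt\varepsilon/v$. The sufficient statistic $\sqrt ND^{-1/2}\bar X$ then has law $\mathcal N(0,R+tRPR)$. With $\lambda_j$ the eigenvalues of $\Omega$, its Kullback–Leibler divergence from $\mathcal N(0,R)$ is
$$\tfrac12\sum_j\{t\lambda_j-\log(1+t\lambda_j)\}\le\varepsilon/4.$$
By Pinsker's inequality, the average power is at most $\alpha+o(1)$. Under the prior, $\delta(\mu)$ is distributed as $t\sum_j\lambda_j^2g_j^2$. The exponential Markov inequality gives
$$\Pr\{\delta(\mu)<\varepsilon v\}\le e\,(1+2/\sqrt\varepsilon)^{-1/2}\to0.$$
Thus some $\mu$ with $\delta(\mu)\ge\varepsilon v$ has power at most $\alpha+o(1)$. ∎

**Proposition 4.4(a).** Take $V_1=V_2=I_d$ and $d=N^2$. Then $\tau=d$, $v=\sqrt d$ and $\theta\le2d/\sqrt N$. In the construction, fix $\eta$ small and $\varepsilon$ large, and apply Theorem 4.3(a) to the normal sample.

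**Proposition 4.4(b).** Let $d=3^N$. Let all entries be independent, each a random sign plus an independent uniform variable on $[-1/d,1/d]$. With probability $1-(1-2^{-N})^d\to1$, some endpoint has only positive signs in the first group and only negative signs in the second. Since $Q_N$ is the sum of the squared Welch statistics, $Q_N\ge cd^2$ on this event. On the other hand, $\tilde M\le\tilde S^{-1}$ gives $\mathrm E(Q_N^*\mid X)\le3d$ once both $n_i\ge4$. Hence $c^*\le3d/\alpha$.

**Proposition 4.4(c).** Use the normal model of part (a). By (6.1), (6.2) and Lemma 6.1(c),
$$Q_N^\star=\sum_j(2-S_j)Y_j^2+o_P(\theta),$$
where $S$ and $Y$ belong to the wild sample. Condition on weights in $\mathcal F$, and put $\Upsilon=\bigoplus_i(\bar u_i-1)I_d$. The $d$ endpoints make independent contributions with bounded variances. By (6.3), which was proved conditionally, and $\sum_ku_kw_k^2\le CN$,
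$$\mathrm ES_j=\bar u_i+O(1/N),\qquad\mathrm EY_j^2=\{P(I+\Upsilon)P\}_{jj}+O(1/N),\qquad\operatorname{Cov}(S_j,Y_j^2)=O(1/N).$$
The sum therefore has conditional mean
$$\operatorname{tr}\{(I-\Upsilon)P(I+\Upsilon)P\}+O(d/N)=d+O(d/N).$$
So the wild critical value is $d+o_P(\theta)$. Since $v=o(\theta)$, Theorem 2.1 shows that the null statistic is also $d+o_P(\theta)$.

Let $\varepsilon\to0$ so slowly that, for $\delta=\varepsilon d/\sqrt N$, both remainders are $o_P(\delta)$ and $v+\tau/N=o(\delta)$. By (6.8), the wild test rejects with probability tending to one at the mean $\mu$ of the construction. With $\eta=\sqrt\varepsilon$, it does so in the contaminated null model as well. ∎

## References

1. R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27:1115–1122, 1956.
2. Z. Bai and H. Saranadasa. Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6:311–329, 1996.
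3. Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8:577–606, 2002.
4. N. K. Bakirov. Extrema of distributions of quadratic forms in Gaussian variables. *Theory Probab. Appl.* 34:207–215, 1989.
5. M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman. Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15:387–395, 1987.
6. X. Fang and Y. Koike. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.
7. L. Feng, C. Zou, Z. Wang and L. Zhu. Two-sample Behrens–Fisher problem for high-dimensional data. *Statist. Sinica* 25:1297–1312, 2015.
8. D. Ferger. Tests for the mean of high-dimensional data. arXiv:2605.16033, 2026.
9. S. Friedrich and M. Pauly. MATS: Inference for potentially singular and heteroscedastic MANOVA. *J. Multivariate Anal.* 165:166–179, 2018. arXiv:1704.03731.
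10. F. Konietschke, A. C. Bathke, S. W. Harrar and M. Pauly. Parametric and nonparametric bootstrap methods for general MANOVA. *J. Multivariate Anal.* 140:291–301, 2015.
11. V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.
12. H. Shu and T. Zhu. High-dimensional two-sample covariance testing with null-preserving transformations. arXiv:2610.11249, 2026.
13. M. S. Srivastava and T. Kubokawa. Tests for multivariate analysis of variance in high dimension under non-normality. *J. Multivariate Anal.* 115:204–216, 2013.
14. G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126:184–202, 2003.
15. R. Wang and W. Xu. An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. arXiv:2108.01860; *Biometrika* 109, 2022.
16. M. Xu, D. Zhang and W. B. Wu. Pearson's chi-squared statistics: approximation theory and beyond. *Biometrika* 106:716–723, 2019.
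17. M. Yamazato. Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6:523–531, 1978.
18. L. Zhang, T. Zhu and J.-T. Zhang. Two-sample Behrens–Fisher problems for high-dimensional data: a normal reference scale-invariant test. *J. Appl. Stat.* 50:456–476, 2023.
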